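# Minibatch gradient penalties are Lipschitz regularizers above a critical batch size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz regularization is often implemented by penalizing the largest input gradient in each minibatch. For every batch size $B$, the expected penalty is equivalent to total variation, so it gives no a priori control of the Lipschitz constant. We prove that minimizers are nevertheless Lipschitz once $\lambda B>K$, where $\lambda$ is the penalty weight and $K$ is an explicit geometric constant of the data distribution. At a minimizer, the largest gradient in a single batch *equals* the global Lipschitz constant with probability at least $1-e^{1-\lambda B/K}$. The constant $K$ is sharp, and depends on the dimension only through diameter and curvature. For the cross-entropy loss with clean labels and a mildly regular class boundary, the minibatch problem and the Lipschitz regularized problem have exactly the same minimizers at a finite batch size.

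## 1. Introduction

In this work we determine when a gradient penalty computed on minibatches acts as a Lipschitz penalty. The question comes from Finlay, Calder, Abbasi and Oberman [11]. Their convergence theorems concern a penalty on the true Lipschitz constant, while their algorithm uses the maximum gradient norm over a batch. They also warn that a sampled maximum may lie far below the Lipschitz constant. Stochastic gradient descent averages the batch maximum over batches, so it targets a different variational problem from the one in their theorems. Does that problem have Lipschitz solutions, and how large must the batch be?

A covering argument suggests a batch size exponential in the dimension, and even that presumes control of second derivatives. We show that much less is needed. For uniform data on $[0,1]^m$, a 1-Lipschitz loss and small $\lambda$, the critical batch size is exactly $\sqrt m/(2\lambda)$. For strongly log-concave data it is bounded independently of the dimension. Above the critical size, every minimizer attains its largest gradient on a set of substantial probability, which a batch is likely to hit. Below it, there are labels for which the Lipschitz constant diverges along every minimizing sequence. Our setting is nonparametric, with a fresh batch at each step.

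The batch maximum was also used by Finlay et al. [12] for adversarial robustness. Zhou et al. [18] used it for generative adversarial networks and reported that it works well in practice. Weng et al. [17] estimate the Lipschitz constant of a trained model from batch maxima using extreme value theory. Cerviño et al. [7] prove approximation bounds for sampled gradient constraints over a parametric class, under regularity and uniform convergence assumptions. We are not aware of earlier work giving a critical batch size for the continuum problem.

The expected batch maximum is a continuous version of an ordered weighted $\ell^1$ norm. In finite dimensions such norms are known to create ties between coefficients [5], and Bellec et al. [4] apply them to gradients on graphs. Our first theorem says that the tie at the top survives in the continuum, and bounds its mass from below.

The proof rests on a Lipschitz approximation which improves the whole distribution of the gradient. Related truncations were studied by Müller [16], and the excess gradient functional which measures our error appears as a regularizer in Burger et al. [6]. We obtain the approximation by duality from a bound on the flux of a quasilinear equation. Cianchi and Maz'ya [8] prove flux bounds with constants depending on the ellipticity, and De Pascale et al. [9] prove bounds for transport densities. We need a constant which is sharp and independent of the equation. For this we use the two-point maximum principle of Andrews and Clutterbuck [2], in the weighted form of Andrews and Ni [3].

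## 2. Variational problems and sampled gradient penalties

### 2.1. The data and the loss

Let $\mathcal M$ be either a compact connected smooth Riemannian manifold without boundary, or a convex body in Euclidean space. Write $m$ for its dimension and $D$ for its diameter. Gradients and distances are intrinsic, so that $\operatorname{Lip}(u)=\|\nabla u\|_{L^\infty}$.

The inputs have distribution $\rho=e^{-V}dVol$ with $V$ smooth, and we write $\operatorname{div}_\rho F=e^V\operatorname{div}(e^{-V}F)$. Fix $\kappa\in\mathbb R$ with $\operatorname{Ric}+\nabla^2V\ge\kappa$, and define

$$
K=\int_0^{D/2}e^{-\kappa s^2/2}\,ds. \tag{2.1}
$$

For a log-concave density on a convex body we can take $K=D/2$. If $\kappa>0$, then $K\le\sqrt{\pi/(2\kappa)}$ regardless of $D$ and $m$.

A *model* is a Lipschitz function $u:\mathcal M\to Y$, where $Y\subset\mathbb R$ is a closed interval, possibly unbounded. The label $y$ may be a random function of $x$. We assume that the loss $\ell(z,y)$ is nonnegative and 1-Lipschitz in $z$; other Lipschitz constants are handled by rescaling. Convexity is not required. We write $\mathcal L[u]=\mathbb E\,\ell(u(x),y)$, and assume that $\mathcal L[c]$ is finite for constants $c\in Y$ and tends to infinity as $|c|\to\infty$.

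### 2.2. Minibatch gradient regularization

Let $x_1,\dots,x_B$ be independent samples from $\rho$. For $\varepsilon\ge0$ and $\lambda>0$, the expected training objective is

$$
J_B[u]=\mathcal L[u]+\underbrace{\mathbb E\Big[\frac\varepsilon B\sum_{i=1}^B|\nabla u(x_i)|+\lambda\max_{1\le i\le B}|\nabla u(x_i)|\Big]}_{\text{batch penalty }\mathcal R[u]} . \tag{2.2}
$$

It stands in for

$$
J_\infty[u]=\mathcal L[u]+\varepsilon\int|\nabla u|\,d\rho+\lambda\operatorname{Lip}(u),
$$

and clearly $J_B\le J_\infty$. On a convex body with $\varepsilon=0$, $J_\infty$ is the continuum functional of [11].

Set

$$
S_u(s)=\rho(|\nabla u|>s),\qquad \psi(s)=\varepsilon s+\lambda\big(1-(1-s)^B\big).
$$

The function $\psi$ is increasing and concave on $[0,1]$, and the layer cake formula gives

$$
\mathcal R[u]=\int_0^\infty\psi(S_u(s))\,ds. \tag{2.3}
$$

Thus $\mathcal R$ is a seminorm with

$$
(\varepsilon+\lambda)\int|\nabla u|\,d\rho\le\mathcal R[u]\le(\varepsilon+\lambda B)\int|\nabla u|\,d\rho .
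$$

In particular, models with bounded penalty can converge to a function with jumps. With a Lipschitz bound we have the usual compactness.

**Lemma 2.1.** *Let $B\le\infty$. If $\operatorname{Lip}(u_j)$ and $\mathcal L[u_j]$ are bounded, then a subsequence converges uniformly to a model $u$ with $J_B[u]\le\liminf J_B[u_j]$.*

*Proof.* For fixed $x_0$, the constant $u_j(x_0)$ has loss at most $\mathcal L[u_j]+D\operatorname{Lip}(u_j)$. Hence the $u_j$ are uniformly bounded. Along a subsequence they converge uniformly and their gradients converge weakly in $L^2$. The loss converges, and the penalties are weakly lower semicontinuous by convexity. ∎

**Remark 2.2.** Fresh samples are essential: on a fixed finite training set, an interpolant which is constant near each point has zero penalty. Our setting does include a finite training set augmented with Gaussian noise conditioned to stay in a convex body. The implementation in [11] differentiates the loss of the model rather than the model itself. The two gradient norms agree for the hinge loss $1-yz$ with $Y=[-1,1]$ and $y=\pm1$.

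## 3. Batch size and Lipschitz regularization

### 3.1. Large batches lead to Lipschitz minimizers

When $\psi'(0)=\varepsilon+\lambda B>K$, define

$$
p=\max\{s\in(0,1]:\psi(s)\ge Ks\},\qquad q=1-(1-p)^B .
$$

For $\varepsilon=0$ and $\lambda<K$ we have $q=1-(1-\lambda q/K)^B$. So $q$ is the survival probability of a branching process with $\operatorname{Binomial}(B,\lambda/K)$ offspring.

Our main results are the following three theorems.

**Theorem 3.1.** *Suppose that $\varepsilon+\lambda B>K$. Then $J_B$ attains its minimum over models, and every minimizing sequence has a subsequence converging in $L^1(\rho)$ to a minimizer. Every minimizer $u$ satisfies*

$$
\rho\big(|\nabla u|=\operatorname{Lip}(u)\big)\ge p . \tag{3.1}
$$

*Consequently,*

$$
\mathbb P\Big(\max_{1\le i\le B}|\nabla u(x_i)|=\operatorname{Lip}(u)\Big)\ge q\ge1-e^{1-\lambda B/K}, \tag{3.2}
$$

*and*

$$
q\,J_\infty[u]\le\min J_B\le\min J_\infty . \tag{3.3}
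$$

The threshold cannot be lowered, for any values of $\kappa$, $D$ and $m\ge2$.

**Theorem 3.2.** *Let $\mathcal M=-\mathcal M$ be a convex body in $\mathbb R^m$, $m\ge2$, and let $\rho$ have density proportional to $e^{-\kappa|x|^2/2}$. Take $\varepsilon=0$, $Y=\mathbb R$ and $\ell(z,y)=\sqrt{1+(z-y)^2}-1$. There is $\lambda_0>0$, depending on $\mathcal M$ and $\kappa$, with the following property. If $\lambda\le\lambda_0$, $B\ge3$ and $\lambda B<K$, then for some bounded measurable label function $y(x)$, $J_B$ has no Lipschitz minimizer, and $\operatorname{Lip}(u_j)\to\infty$ along every minimizing sequence.*

Taking a centered unit cube and $\kappa=0$ gives the critical batch size $\sqrt m/(2\lambda)$. We do not decide the borderline case $\lambda B=K$.

For classification with clean labels, the error in (3.3) eventually vanishes.

**Theorem 3.3.** *Take $\varepsilon=0$, $Y=\mathbb R$ and $\ell(z,y)=\log(1+e^{-yz})$. Suppose that $y=\pm1$ on disjoint nonempty relatively open sets $\Omega_\pm$, and that $\Gamma=\mathcal M\setminus(\Omega_+\cup\Omega_-)$ satisfies*

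$$
\rho\big(\operatorname{dist}(\cdot,\Gamma)\le r\big)\le Ar^\alpha\qquad\text{for all }r>0,
$$

*for some $A>0$ and $\alpha\in(0,1]$. Then for every $\lambda>0$ there is $B_0$ such that, for $B\ge B_0$, the functionals $J_B$ and $J_\infty$ have the same minimum and the same minimizers.*

Theorem 3.1 also gives a convergence rate for the models, and has a version for approximate minimizers such as trained networks.

**Corollary 3.4.** *Suppose that $\lambda B>K$.*

*(i) If $\ell$ is strongly convex on $Y$ with parameter $\theta$, then minimizers $u_B$ of $J_B$ and $u_\infty$ of $J_\infty$ satisfy*

$$
\frac\theta2\int|u_B-u_\infty|^2d\rho\le\frac{\min J_\infty}{e^{\lambda B/K-1}-1}.
$$

*(ii) Let $u$ be any model, let $0<a<p$, and let $t=\min\{s\ge0:S_u(s)\le a\}$. There is a model $v$ with $\operatorname{Lip}(v)\le t$, $J_B[v]\le J_B[u]$ and*

$$
\int|u-v|\,d\rho\le\frac{Ka}{\psi(a)-Ka}\big(J_B[u]-\inf J_B\big). \tag{3.4}
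$$

So for a nearly optimal model, a quantile of the gradient norm is a true Lipschitz bound for a nearby model which is at least as good.

**Remark 3.5.** In general, $\min J_B$ converges no faster than exponentially. If $|\nabla u_\infty|\le\operatorname{Lip}(u_\infty)-\tau$ on a set of measure $a>0$, then testing with $u_\infty$ gives $\min J_\infty-\min J_B\ge\lambda\tau a^B$. This happens for uniform data on $[-1,1]$ with $y=\operatorname{sign}x$, $\ell=|z-y|$, $\varepsilon=0$ and $\lambda<1/2$, where a minimizer is $x/\sqrt{2\lambda}$ clipped to $[-1,1]$. We do not claim that the constant in the exponent of (3.2) is optimal.

The proof of Theorem 3.1 uses a truncation result. Let $\mathcal C$ be the cone of nonnegative, nondecreasing, convex, piecewise linear functions on $[0,\infty)$ with finitely many pieces.

**Lemma 3.6.** *For every Lipschitz $u:\mathcal M\to\mathbb R$ and $t\ge0$, there is $v$ with $\operatorname{Lip}(v)\le t$ such that*

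$$
\int|u-v|\,d\rho\le K\int(|\nabla u|-t)_+\,d\rho, \tag{3.5}
$$

$$
\int\Phi(|\nabla v|)\,d\rho\le\int\Phi\big(\min\{|\nabla u|,t\}\big)\,d\rho\qquad\text{for all }\Phi\in\mathcal C. \tag{3.6}
$$

We prove Lemma 3.6 in Appendix B. Property (3.6) is needed because the batch penalty depends on the entire distribution of the gradient. We must remove the large gradients without paying for an increase in the smaller ones.

*Proof of Theorem 3.1.* Let $u$ be a model, let $t\ge0$, and take $v$ from Lemma 3.6. Clipping $v$ to $Y$ increases neither $|u-v|$ nor $|\nabla v|$, so we may assume that $v$ is a model.

The bracket in (2.2) belongs to $\mathcal C$ as a function of any one of the $B$ gradient norms. By independence and (3.6), we can replace $|\nabla v(x_i)|$ by $\min\{|\nabla u(x_i)|,t\}$, one index at a time, without decreasing the expectation. Hence $\mathcal R[v]\le\int_0^t\psi(S_u)\,ds$. By (3.5), $\mathcal L[v]\le\mathcal L[u]+K\int_t^\infty S_u\,ds$. Therefore

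$$
J_B[v]\le J_B[u]-\int_t^\infty\big(\psi(S_u(s))-KS_u(s)\big)\,ds. \tag{3.7}
$$

The concave function $\psi(s)-Ks$ is positive for small $s>0$ and nonnegative at $p$, so it is positive on $(0,p)$.

Fix $a\in(0,p)$ and take $t=\min\{s\ge0:S_u(s)\le a\}$. By concavity, the integrand in (3.7) is at least $(\psi(a)/a-K)S_u(s)$. Thus $J_B[v]\le J_B[u]$, and (3.5) gives (3.4). Moreover, $S_u>a$ on $[0,t)$, so

$$
\operatorname{Lip}(v)\le t\le J_B[u]/\psi(a).
$$

Applied to a minimizing sequence $u_j$, this construction gives a minimizing sequence $v_j$ with bounded Lipschitz constants and $\|u_j-v_j\|_{L^1}\to0$. Lemma 2.1 now gives existence and convergence.

Let $u$ be any minimizer and put $L=\operatorname{Lip}(u)$. For (3.1) we may assume $L>0$. If $S_u(t)<p$ for some $t<L$, then $0<S_u<p$ on $(t,L)$, and (3.7) contradicts minimality. So $S_u(t)\ge p$ for all $t<L$. Letting $t\uparrow L$ proves (3.1).

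It follows that the batch maximum equals $L$ with probability at least $q$. Its expectation is then at least $qL$, which gives (3.3).

Finally, put $\beta=\lambda B/K$. If $p=1$ then $q=1$. Otherwise $Kp=\psi(p)\ge\lambda q$, and

$$
1-q\le e^{-Bp}\le e^{-\beta q}\le(1+\beta q)^{-1}.
$$

Since $q>0$, comparing the two ends gives $\beta q\ge\beta-1$. Hence $1-q\le e^{1-\beta}$. ∎

*Proof of Corollary 3.4.* Part (ii) was proved above. For (i), strong convexity bounds the left side by $J_\infty[u_B]-\min J_\infty$, as in [11, §4]. By (3.3) this is at most $(q^{-1}-1)\min J_\infty$, and we apply (3.2). ∎

**Remark 3.7.** There is a version for $N$ classes. Let $u:\mathcal M\to\mathbb R^N$, and let the loss be 1-Lipschitz in each coordinate, as the softmax cross-entropy is. Draw an independent uniform class index $k_i$ for each sample, and use $|\nabla u_{k_i}(x_i)|$ in (2.2). Then (2.3) holds with $S_u=N^{-1}\sum_kS_{u_k}$. Applying Lemma 3.6 to all coordinates with the same $t$ and summing gives (3.7) with $NK$ in place of $K$. So if $\varepsilon+\lambda B>NK$, every minimizer satisfies (3.2) and (3.3) with this replacement. Here $\operatorname{Lip}(u)=\max_k\operatorname{Lip}(u_k)$ is the $(2,\infty)$ Lipschitz constant measured in [11].

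### 3.2. Clean labels lead to exact recovery

We show that a minimizer with a non-maximal gradient somewhere could be made more confident, with a gain in loss exceeding the added penalty.

*Proof of Theorem 3.3.* Constants $C,c>0$ in this proof do not depend on $B$ or on the minimizer. Take $B\ge2K/\lambda$. By (3.2), $q\ge1/2$. Since $p=1$ or $Kp=\lambda q$, we have

$$
p\ge p_0:=\min\{1/2,\lambda/(2K)\}.
$$

Let $u$ minimize $J_B$ and put $L=\operatorname{Lip}(u)$. We claim that $|\nabla u|=L$ almost everywhere when $B$ is large. We may assume $L>0$. Comparison with the zero function gives $\mathcal L[u]+\lambda L/2\le\log2$. Hence $L+\|u\|_\infty\le C$, as in Lemma 2.1.

The set $\Gamma$ is closed and null, and it is nonempty because $\mathcal M$ is connected. Define $\bar u=u$ on $\Gamma$, and use the extremal extensions of McShane [15] elsewhere:

$$
\bar u(x)=\begin{cases}\min_{z\in\Gamma}\{u(z)+L\operatorname{dist}(x,z)\},&x\in\Omega_+,\\[2pt] \max_{z\in\Gamma}\{u(z)-L\operatorname{dist}(x,z)\},&x\in\Omega_-.\end{cases}
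$$

Every path from $\Omega_+$ to $\Omega_-$ meets $\Gamma$, so $\bar u$ is $L$-Lipschitz. Also $w:=y(\bar u-u)\ge0$. Put

$$
W=\int w\,d\rho,\qquad F(\tau)=\rho(|\nabla u|\le L-\tau).
$$

Since $u$ and $\bar u$ are bounded by $C$, we have $\mathcal L[u]-\mathcal L[\bar u]\ge cW$. Minimality and (2.3) give

$$
cW\le\lambda L-\mathcal R[u]=\lambda\int_0^LF(\tau)^B\,d\tau. \tag{3.8}
$$

Suppose that $W>0$. We bound $F$ in terms of $W$. Let $\Sigma=\Gamma\cup\partial\mathcal M$, let $0<r\le1$, and consider $U=y\bar u$ on $\{\operatorname{dist}(\cdot,\Sigma)>r/2\}$. Locally, $U$ is a minimum of functions $\text{const}+L\operatorname{dist}(\cdot,z)$ with $z$ at distance more than $r/2$. By Hessian comparison these functions, and hence $U$, are semiconcave with constant $CL/r$. Thus $\operatorname{div}_\rho\nabla U\le CL/r$ there in the sense of distributions.

Moving toward a minimizing $z$ decreases $U$ at rate $L$. So $|\nabla\bar u|=L$ almost everywhere, and

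$$
\nabla U\cdot\nabla w=L^2-\nabla\bar u\cdot\nabla u\ge L(L-|\nabla u|).
$$

Let $\eta=\min\{1,(\operatorname{dist}(\cdot,\Sigma)/r-1)_+\}$ and $h>0$. Testing the distributional inequality with $\eta\,(h-w)_+$ gives

$$
L\int_{\{w<h\}}\eta\,(L-|\nabla u|)\,d\rho\le\frac{CLh}r+\int(h-w)_+\nabla U\cdot\nabla\eta\,d\rho\le\frac{CLh}r .
$$

We have $\rho(\eta<1)\le Cr^\alpha$ and $\rho(w\ge h)\le W/h$. Therefore

$$
F(\tau)\le Cr^\alpha+\frac{Ch}{r\tau}+\frac Wh .
$$

For $\tau\ge W$, choose $r=(W/\tau)^{1/(2\alpha+1)}$ and $h=\tau r^{1+\alpha}$. This yields

$$
F(\tau)^k\le CW/\tau,\qquad k=2+1/\alpha,
$$

and the same bound is trivial for $\tau<W$.

By (3.1), $F(\tau)\le1-p_0$ for all $\tau>0$. For $B\ge2k$, (3.8) now gives

$$
cW\le\lambda(1-p_0)^{B-2k}\int_0^\infty\min\{1,(CW/\tau)^2\}\,d\tau=2C\lambda(1-p_0)^{B-2k}\,W.
$$

This is impossible for large $B$. Hence $W=0$, so $u=\bar u$, which proves the claim.

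By the claim, $J_\infty[u]=J_B[u]=\min J_B$. Since $J_B\le J_\infty$, the two minima agree and $u$ minimizes $J_\infty$. The same inequality shows that every minimizer of $J_\infty$ minimizes $J_B$. ∎

## 4. Batches below the critical size

To prove Theorem 3.2 we construct a function with one infinitely steep point, together with a flux certifying its optimality. The flux builds up along a thin tube around a diameter of $\mathcal M$. At the singular point it reaches $\lambda B$, the largest value the batch penalty allows.

**Proposition 4.1.** *Under the assumptions of Theorem 3.2, there are a continuous $u\in W^{1,1}(\mathcal M)$ which is not Lipschitz, and a function $f$ with $\|f\|_\infty<1$, such that*

$$
\mathcal R[v]\ge\int fv\,d\rho\quad\text{for all }v\in W^{1,1}(\mathcal M),\qquad \mathcal R[u]=\int fu\,d\rho .
$$

*Proof.* Choose orthogonal coordinates $x=(x_1,x')$ with $\pm\frac D2e_1\in\mathcal M$. The open segment between these points lies in the interior of $\mathcal M$. With $\|\cdot\|_{\mathcal M}$ the gauge of $\mathcal M$, put

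$$
b(x)=2\rho\big(\{z:\|z\|_{\mathcal M}\ge\|x\|_{\mathcal M}\}\big).
$$

This function is Lipschitz, vanishes on $\partial\mathcal M$, and is uniformly distributed on $[0,2]$ under $\rho$. Choose $\lambda_0$ so that $\lambda_0\|\operatorname{div}_\rho(be_1)\|_\infty\le1/2$.

Since $\lambda B<K$, there are $g\in(0,1)$ and $s_*<D/2$ with $g\int_0^{s_*}e^{-\kappa s^2/2}ds=\lambda B$. Define

$$
Z(s)=g\,e^{\kappa s^2/2}\int_s^{s_*}e^{-\kappa z^2/2}\,dz\quad(0\le s\le s_*),\qquad Z(s)=0\quad(s\ge s_*).
$$

Then $Z(0)=\lambda B$, and on $[0,s_*)$,

$$
Z'=\kappa sZ-g\le-c<0. \tag{4.1}
$$

The inequality is clear for $\kappa\le0$. For $\kappa>0$, using $s\le z$ in the integral gives $\kappa sZ\le g(1-e^{-\kappa s_*^2/2})$.

We will choose $\delta>0$ small, and then $\tau>0$ small depending on $\delta$. Constants $C,c$ are independent of both, and $C_\delta$ is independent of $\tau$.

*Step 1: the function.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, strictly increasing from $0$ to $1$ on $[0,1]$, and equal to $1$ afterwards. Put $r(t,x')=t^2/\tau^2+|x'|^2/\delta^2$. For $|t|\le D$ and $x'\in\mathbb R^{m-1}$, consider

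$$
\gamma_t=\chi(r)\sqrt{1+|\nabla'\gamma|^2},\qquad\gamma(0,\cdot)=0,
$$

where $\nabla'$ is the gradient in $x'$. The characteristic equations are

$$
\dot x'=-\frac{\chi(r)\,\xi}{\sqrt{1+|\xi|^2}},\qquad\dot\xi=\nabla'[\chi(r)]\sqrt{1+|\xi|^2},\qquad\xi(0)=0.
$$

The first two $x'$-derivatives of $\chi(r)$ are bounded by $C_\delta$ and vanish for $|t|\ge\tau$. Hence $\xi$ and its derivative with respect to the initial point are at most $C_\delta\tau$, and the map $x'(0)\mapsto x'(t)$ is within $C_\delta\tau$ of the identity in $C^1$. For small $\tau$ we thus obtain a smooth solution, with

$$
|\gamma-t|+|\nabla'\gamma|+|\nabla'^2\gamma|\le C_\delta\tau .
$$

The map $(t,x')\mapsto(\gamma(t,x'),x')$ is a homeomorphism onto a set containing $\mathcal M$, and a diffeomorphism away from the origin. We use $(t,x')$ as coordinates and set $u=t$. Then

$$
\nabla u=\frac n{\chi(r)},\qquad n=\frac{(1,-\nabla'\gamma)}{\sqrt{1+|\nabla'\gamma|^2}},\qquad dx=\chi(r)\sqrt{1+|\nabla'\gamma|^2}\,dt\,dx'.
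$$

So $\nabla u$ is integrable but not essentially bounded, and $u\in W^{1,1}$. Since $\operatorname{div}n$ is the mean curvature of the graph of $\gamma(t,\cdot)$, we have

$$
|n-e_1|+|\operatorname{div}n|+|x\cdot n-t|\le C_\delta\tau. \tag{4.2}
$$

*Step 2: the flux in the tube.* Let $P=\{r<1\}$, let $\mu(s)=\rho(r<s)$ for $0\le s\le1$, and put $\mu_1=\mu(1)$. The formula for $dx$, together with $m\ge2$, gives

$$
0<\mu'(s)\le C\chi(s)\,\tau\delta^{m-1}\qquad(0<s<1). \tag{4.3}
$$

Let $d_P$ be the Euclidean distance to $P$ in the coordinates $(t,x'/\delta)$, in which $P$ is an ellipsoid inside the unit ball. Define

$$
\zeta=\psi'(\mu(r))\ \text{ on }P,\qquad\zeta=\frac{\psi'(\mu_1)}{\lambda B}\,Z(d_P)\ \text{ off }P.
$$

This function is continuous, and locally Lipschitz away from the origin. It is supported where $|t|\le s_*+\tau$ and $|x'|\le(1+s_*)\delta$. For small parameters its support lies in the interior of $\mathcal M$, and $\int\zeta\,d\rho\le C\delta^{m-1}$.

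We estimate

$$
\operatorname{div}_\rho(\zeta n)=\partial_n\zeta+\zeta\operatorname{div}n-\kappa\zeta\,x\cdot n .
$$

On $P$ we have $|\partial_nr|\le2/(\tau\chi(r))+C_\delta\tau$. So (4.2) and (4.3) give $|\operatorname{div}_\rho(\zeta n)|\le C\delta^{m-1}+C_\delta\tau$ there.

Off $\overline P$ we have $\partial_nt=1$ and $\partial_td_P=(t-t_*)/d_P$, where $t_*\in[-\tau,\tau]$ is the first coordinate of the nearest point of $\overline P$. Up to an error of at most $C_\delta\tau$, the divergence is therefore

$$
\frac{\psi'(\mu_1)}{\lambda B}\,\frac{t-t_*}{d_P}\,\big(Z'(d_P)-\kappa d_PZ(d_P)\big),
$$

which has absolute value at most $g$ by (4.1). Thus, for small parameters,

$$
\|\operatorname{div}_\rho(\zeta n)\|_\infty<1. \tag{4.4}
$$

We also claim that

$$
\rho\big(\zeta>\psi'(s)\big)\le s\qquad(0\le s\le1). \tag{4.5}
$$

For $s\le\mu_1$ this follows from the definition of $\mu$. For $s>\mu_1$, (4.1) and the Lipschitz continuity of $\psi'$ show that a point outside $P$ with $\zeta>\psi'(s)$ has $d_P\le C(s-\mu_1)$. By Steiner's formula for the neighborhoods of a convex set, these points have measure at most $C\delta^{m-1}(s-\mu_1)$. This is at most $s-\mu_1$ for small $\delta$, which proves (4.5).

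*Step 3: the total flux.* Since $B\ge3$, there is $s_0\in(0,1)$ with $\psi'(s_0)=2\lambda$. Take the parameters so small that $\mu_1\le s_0$ and $\int\zeta\,d\rho\le\lambda s_0$. As $\int b\,d\rho=1$, there is $\lambda'\in[\lambda(1-s_0),\lambda]$ such that

$$
\sigma=\max\{\zeta,\lambda'b\}\quad\text{satisfies}\quad\int\sigma\,d\rho=\lambda .
$$

We claim that every measurable set $E$ satisfies

$$
\int_E\sigma\,d\rho\le\psi(\rho(E)). \tag{4.6}
$$

By (4.5) and $\lambda'b\le2\lambda$, the decreasing rearrangement of $\sigma$ is at most $\psi'$ on $[0,s_0]$. This proves (4.6) when $\rho(E)\le s_0$. When $s=\rho(E)\ge s_0$, the uniform distribution of $b$ gives

$$
\int_{\mathcal M\setminus E}\sigma\,d\rho\ge\lambda'(1-s)^2\ge\lambda(1-s)^B,
$$

which again is (4.6).

Equality holds in (4.6) for $E=\mathcal M$. It also holds for $E=\{r<s\}$ with $s\le1$, because $\sigma=\psi'(\mu(r))$ on $P$. These sets include all the superlevel sets of $|\nabla u|$.

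Set $f=-\operatorname{div}_\rho(\sigma n)$. Almost everywhere it equals $-\operatorname{div}_\rho(\zeta n)$ or $-\lambda'\operatorname{div}_\rho(bn)$. So $\|f\|_\infty<1$ by (4.2), (4.4) and the choice of $\lambda_0$. By (2.3) and (4.6),

$$
\mathcal R[v]\ge\int\sigma|\nabla v|\,d\rho\ge\int\sigma n\cdot\nabla v\,d\rho=\int fv\,d\rho,
$$

with equality for $v=u$. To justify the integration by parts, note that $\sigma n$ is bounded, is locally Lipschitz away from one point, and vanishes on $\partial\mathcal M$. The singular point contributes nothing because $m\ge2$. This proves the identity for Lipschitz $v$, and it extends to $W^{1,1}$ by density. ∎

*Proof of Theorem 3.2.* Take $u$ and $f$ from Proposition 4.1, and define the bounded labels $y=u+f/\sqrt{1-f^2}$. Then $\partial_z\ell(u,y)=-f$. Hence $z=u(x)$ is the unique minimizer of the strictly convex function $\ell(z,y(x))+f(x)z$. Every model $v$ differs from $u$, so

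$$
J_B[v]\ge\int\big(\ell(v,y)+fv\big)\,d\rho>\int\big(\ell(u,y)+fu\big)\,d\rho=J_B[u].
$$

On the other hand, $J_B$ is continuous on $W^{1,1}$, where Lipschitz functions are dense. The infimum over models is therefore $J_B[u]$, and it is not attained. By Lemma 2.1, no minimizing sequence has a subsequence with bounded Lipschitz constants. ∎

## Appendix A. Flux inequality

We adapt the argument of [2, 3] to an equation whose right-hand side is controlled only in $L^\infty$.

**Theorem A.1.** *Assume that $\partial\mathcal M$ is empty, or smooth and strictly convex. Let $\Phi:\mathbb R\to\mathbb R$ be smooth and even, with $\Phi''$ bounded between two positive constants. Let $f$ be smooth, with $|f|\le1$ and $\int f\,d\rho=0$. Then a minimizer $w\in H^1(\mathcal M)$ of $\int(\Phi(|\nabla w|)-fw)\,d\rho$ exists, and it satisfies $\Phi'(|\nabla w|)\le K$.*

*Proof.* The integrand $\xi\mapsto\Phi(|\xi|)$ is smooth and uniformly convex, with bounded Hessian. Existence follows from the direct method. By the regularity theory for uniformly elliptic conormal problems with smooth data [13, 14], $w$ is $C^1$ up to the boundary and smooth in the interior, and its normal derivative vanishes on $\partial\mathcal M$. Where $\nabla w\ne0$, write $n=\nabla w/|\nabla w|$. The Euler–Lagrange equation is

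$$
\Phi''(|\nabla w|)\,\nabla^2w(n,n)+\frac{\Phi'(|\nabla w|)}{|\nabla w|}\operatorname{tr}_{n^\perp}\nabla^2w-\Phi'(|\nabla w|)\,n\cdot\nabla V=-f. \tag{A.1}
$$

For $\delta>0$ and $0\le s<D/2+\delta$, put

$$
Q(s)=(1+\delta)\,e^{\kappa s^2/2}\int_s^{D/2+\delta}e^{-\kappa z^2/2}\,dz .
$$

Define $\omega$ by $\omega(0)=0$ and $\Phi'(\omega')=Q$, so that $\omega'>0$. We claim that

$$
w(x_+)-w(x_-)-2\omega\big(\tfrac12\operatorname{dist}(x_+,x_-)\big)\le0\qquad\text{for all }x_\pm\in\mathcal M. \tag{A.2}
$$

Otherwise the left side has a positive maximum, at a pair $x_+\ne x_-$. Neither point lies on the boundary. Indeed, moving a boundary point along the inner normal leaves $w$ unchanged to first order, and decreases the distance at a positive rate by strict convexity.

Let $\gamma:[-s,s]\to\mathcal M$ be a minimizing unit speed geodesic from $x_-$ to $x_+$. Since $\omega$ is increasing, $\gamma$ maximizes

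$$
w(\text{end})-w(\text{start})-2\omega(\text{length}/2)
$$

among nearby curves. The first variation gives $\nabla w(x_\pm)=\omega'(s)\gamma'(\pm s)$.

Write $[\,\cdot\,]$ for the value at $x_+$ minus the value at $x_-$. Prolonging $\gamma$ equally at both ends gives

$$
[\nabla^2w(n,n)]\le2\omega''(s).
$$

Next, vary $\gamma$ by the exponential map along each of $m-1$ orthonormal parallel fields normal to $\gamma$. Summing the second variation formulas gives

$$
[\operatorname{tr}_{n^\perp}\nabla^2w]\le-\omega'(s)\int_{-s}^s\operatorname{Ric}(\gamma',\gamma').
$$

Finally, $[n\cdot\nabla V]=\int_{-s}^s\nabla^2V(\gamma',\gamma')$.

The coefficients in (A.1) agree at the two points, because $|\nabla w(x_\pm)|=\omega'(s)$. Subtracting the two equations yields

$$
-2\le-[f]\le2Q'(s)-2\kappa sQ(s)=-2(1+\delta),
$$

a contradiction. So (A.2) holds, and $\Phi'(|\nabla w|)\le\Phi'(\omega'(0))=Q(0)$. Now let $\delta\to0$. ∎

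## Appendix B. Proof of Lemma 3.6

We use the minimax theorem of Fan [10]. If $\mathcal V$ is a compact convex subset of a normed space, $\mathcal W$ is a convex set, and $H:\mathcal V\times\mathcal W\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then

$$
\min_{\mathcal V}\sup_{\mathcal W}H=\sup_{\mathcal W}\min_{\mathcal V}H .
$$

*Proof of Lemma 3.6.* First assume that $\mathcal M$ is as in Theorem A.1. Let $\mathcal V\subset C(\mathcal M)$ be the compact convex set of $t$-Lipschitz functions of mean zero. Let $\mathcal W$ consist of the pairs $(f,\Phi)$ with $\Phi\in\mathcal C$, $f$ smooth, $|f|\le1$ and $\int f\,d\rho=0$. Put

$$
H(v;f,\Phi)=\int\Big(f\,(u-v)+\Phi(|\nabla v|)-\Phi\big(\min\{|\nabla u|,t\}\big)\Big)\,d\rho,
$$

and let $T=K\int(|\nabla u|-t)_+\,d\rho$. The function $H$ is convex and lower semicontinuous in $v$, and affine in $(f,\Phi)$.

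Fix $(f,\Phi)\in\mathcal W$. We show that $\min_{\mathcal V}H(\cdot\,;f,\Phi)\le T$. Let $\tau$ minimize $\Phi(s)-Ks$ over $[0,t]$, and define

$$
\Psi(s)=\Phi(\min\{s,\tau\})+K(s-\tau)_+ .
$$

By the choice of $\tau$, $\Psi$ is convex and nondecreasing, and

$$
\Psi(s)\le\Phi(\min\{s,t\})+K(s-t)_+ . \tag{B.1}
$$

Let $\Psi_j$ be obtained by convolving $\Psi(|\cdot|)$ with an even nonnegative mollifier supported in $[-1/j,1/j]$, and adding $s^2/j$. Then $\Psi_j$ satisfies the hypotheses of Theorem A.1 and converges to $\Psi$ locally uniformly on $[0,\infty)$. Moreover, $\Psi_j'(s)>K$ for $s\ge\tau+1/j$.

Let $v_j$ be the mean zero minimizer of $\int(\Psi_j(|\nabla v|)-fv)\,d\rho$. By Theorem A.1, $\operatorname{Lip}(v_j)\le\tau+1/j$. A subsequence converges uniformly to some $v\in\mathcal V$ with $\operatorname{Lip}(v)\le\tau$. Comparing $v_j$ with $u$ and using lower semicontinuity, we obtain

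$$
\int\big(\Psi(|\nabla v|)-fv\big)\,d\rho\le\int\big(\Psi(|\nabla u|)-fu\big)\,d\rho .
$$

Since $\Psi(|\nabla v|)=\Phi(|\nabla v|)$, inequality (B.1) gives $H(v;f,\Phi)\le T$.

By the minimax theorem, a single $v\in\mathcal V$ satisfies $H(v;f,\Phi)\le T$ for all $(f,\Phi)\in\mathcal W$. Taking $f=0$ and multiplying $\Phi$ by arbitrarily large constants gives (3.6). Taking $\Phi=0$ and using $L^1$–$L^\infty$ duality gives

$$
\min_{c\in\mathbb R}\int|u-v-c|\,d\rho=\sup_f\int f\,(u-v)\,d\rho\le T .
$$

Adding the optimal constant to $v$ gives (3.5).

For a general convex body, exhaust its interior by an increasing sequence of smooth strictly convex bodies $\mathcal M_j$. The normalized restriction of $\rho$ to $\mathcal M_j$ has the same curvature bound, so its constant (2.1) is at most $K$. We obtain $t$-Lipschitz functions $v_j$ satisfying (3.5) and (3.6) with all integrals restricted to $\mathcal M_j$. Extend them to $\mathcal M$ with the same Lipschitz constant. They are uniformly bounded by (3.5), so a subsequence converges uniformly to some $v$. Lower semicontinuity on each fixed $\mathcal M_i$, followed by monotone convergence in $i$, gives (3.5) and (3.6) for $v$. ∎

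## References

[1] G. Acosta and R. G. Durán. An optimal Poincaré inequality in $L^1$ for convex domains. *Proc. Amer. Math. Soc.* 132 (2004). (This gives the case $t=0$ of (3.5) for the uniform measure on a convex body.)

[2] B. Andrews and J. Clutterbuck. Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. *Anal. PDE* 6 (2013).

[3] B. Andrews and L. Ni. Eigenvalue comparison on Bakry–Emery manifolds. *Comm. Partial Differential Equations* 37 (2012).

[4] P. C. Bellec, J. Salmon and S. Vaiter. A sharp oracle inequality for Graph-Slope. *Electron. J. Stat.* 11 (2017).

[5] H. D. Bondell and B. J. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics* 64 (2008).

[6] M. Burger, Y. Korolev, C.-B. Schönlieb and C. Stollenwerk. A total variation based regularizer promoting piecewise-Lipschitz reconstructions. arXiv:1903.05079.

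[7] J. Cerviño, L. F. O. Chamon, B. D. Haeffele, R. Vidal and A. Ribeiro. Learning globally smooth functions on manifolds. *ICML* (2023). arXiv:2210.00301.

[8] A. Cianchi and V. Maz'ya. Global Lipschitz regularity for a class of quasilinear elliptic equations. *Comm. Partial Differential Equations* 36 (2011).

[9] L. De Pascale, L. C. Evans and A. Pratelli. Integral estimates for transport densities. *Bull. London Math. Soc.* 36 (2004).

[10] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39 (1953).

[11] C. Finlay, J. Calder, B. Abbasi and A. Oberman. Lipschitz regularized deep neural networks generalize and are adversarially robust. arXiv:1808.09540.

[12] C. Finlay, A. Oberman and B. Abbasi. Improved robustness to adversarial examples using Lipschitz regularization of the loss. arXiv:1810.00953.

[13] O. A. Ladyzhenskaya and N. N. Ural'tseva. *Linear and Quasilinear Elliptic Equations.* Academic Press, 1968.

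[14] G. M. Lieberman. Boundary regularity for solutions of degenerate elliptic equations. *Nonlinear Anal.* 12 (1988).

[15] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40 (1934).

[16] S. Müller. A sharp version of Zhang's theorem on truncating sequences of gradients. *Trans. Amer. Math. Soc.* 351 (1999).

[17] T.-W. Weng, H. Zhang, P.-Y. Chen, J. Yi, D. Su, Y. Gao, C.-J. Hsieh and L. Daniel. Evaluating the robustness of neural networks: an extreme value theory approach. *ICLR* (2018).

[18] Z. Zhou, J. Shen, Y. Song, W. Zhang and Y. Yu. Towards efficient and unbiased implementation of Lipschitz continuity in GANs. arXiv:1904.01184.
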